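# State Space Reconstructions of Generic Torus Diffeomorphisms Distinguish Direct from Indirect Driving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cummins, Gedeon, and Spendlove showed how to recover the transitive closure of an interaction graph from delay reconstructions, and argued that reconstructions can yield nothing finer. We show that they can. Fix a finite $r\ge2$ and a directed graph with a self-loop at each of its $n$ vertices. For a generic $C^r$ diffeomorphism of the $n$-torus with this graph, no $C^r$ change of coordinates that respects the hierarchy of subsystems can remove a direct link between two strongly connected components. Thus, if the whole torus is reconstructed and there are no hidden variables, the true links are the smallest set of links consistent with the reconstructions. This holds even when each observation function is an unknown mixture of a component and all of its drivers. If the only cycles are self-loops, the entire graph is determined in this sense. No hyperbolicity or recurrence is assumed. For flows we prove a different lower bound: certain generic suspension flows of dimension $m+1$ are not topologically conjugate to a hyperbolic set of any equally smooth system whose equations each have fewer than $m$ arguments. That bound holds in the finitely differentiable and analytic classes and allows any number of variables.

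**Key words.** state space reconstruction, interaction graph, causality, smooth conjugacy, genericity, metric entropy

**AMS subject classifications.** 37C15, 37C20, 37M10, 26B40

## 1. Introduction

Suppose that $x$ drives $y$ and $y$ drives $z$. Whether $x$ also acts on $z$ directly matters in practice, since it decides whether holding $y$ fixed would shield $z$. We ask whether state space reconstruction can answer this question for a deterministic system.

Takens' theorem [14] and its version for forced systems [12] reconstruct a subsystem, together with its drivers, from a time series. Convergent cross-mapping [13] infers driving relationships by comparing such reconstructions. Cummins, Gedeon, and Spendlove [4] organized the reconstructions into a filtration indexed by the upper sets of the component graph. Under their hypotheses, testing for continuous maps between reconstructions returns the transitive closure of the interaction graph [4, Theorem 3.13]. They further assert that this is the limit for every method based on reconstructions. In particular, they assert that direct and indirect driving between components cannot be told apart [4, section 6 and Figure 17].

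There are methods aimed at direct driving, such as partial cross-mapping [10]. There are also results on what the signal of one node reveals about a generic network [2, 6]. These rely on knowing that a signal belongs to a particular node. A reconstruction in the sense of [4, Theorem 3.11] comes with no such guarantee. Its observation function may mix all upstream variables, so it specifies the subsystem only up to a change of coordinates. A change of coordinates can create or delete an edge, and so the graph cannot be read from partial derivatives. Identifiability under unknown mixing is known for some sparse stochastic systems [9], but those arguments use conditionally independent noise.

Our main result, Theorem 3.1, concerns generic $C^r$ diffeomorphisms of the torus, $2\le r<\infty$, with a prescribed graph containing all self-loops. It is a lower bound on the number of inputs that the equations must have in every $C^r$ coordinate system on the torus. It implies that the filtration, known only up to diffeomorphism, determines the direct links between components as the smallest set consistent with it (Corollary 3.2). This is compatible with [4, Theorem 3.13], but it disproves the optimality assertion in this setting. To our knowledge, no earlier result identifies these links from the conjugacy class of a deterministic system.

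For a family of flows, we show that even homeomorphic reconstructions carry more than the transitive closure. Their periodic orbits rule out every hyperbolic model of the same smoothness with few inputs per equation (Theorem 4.1).

Both results are relatives of Vitushkin's theorem that some smooth functions are not superpositions of equally smooth functions of fewer variables [16]; see also [17]. The extra difficulty here is that the unknown conjugacy is itself a function of all the variables. For diffeomorphisms, we insert small, fast oscillations into one equation. A competing model with the wrong inputs cannot produce them, so the conjugacy has to absorb them at the two ends of an orbit segment. A volume argument shows that it cannot absorb them all. For flows, we adapt Kolmogorov's entropy method [8].

Section 2 fixes the setting. Section 3 treats diffeomorphisms, with one lemma deferred to the appendix, and section 4 treats flows. The examples in section 5 show that Corollary 3.2 fails if one allows a hidden variable, uses homeomorphisms, or asks for edges inside a component.

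## 2. Networks and their reconstructions

**2.1. Preliminaries.** Let $\mathbb T=\mathbb R/\mathbb Z$ and $V=\{1,\dots,n\}$. Except in section 4, $r\ge2$ is a fixed integer. Covectors are row vectors, and all tensors carry the Euclidean norm. We write
$$\|u\|_r=\max_{1\le s\le r}\sup|D^su|.$$
The *size* of a $C^r$ diffeomorphism $h$ is $\max(\|h\|_r,\|h^{-1}\|_r)$.

**Definition 2.1.** For a directed graph $G$ on $V$, let $I_G(i)=\{l:l\to i\}$. A *$G$-network* is a $C^r$ diffeomorphism $f$ of $\mathbb T^n$ such that each $f_i$ depends only on the variables in $I_G(i)$. The space of $G$-networks with the $C^r$ topology is denoted by $\mathcal D_G$. The *interaction graph* of $f$ has an edge $l\to i$ when $\partial f_i/\partial x_l\not\equiv0$.

Locally $\mathcal D_G$ is an open subset of a Banach space, so it is a Baire space. Throughout, $G$ has a self-loop at every vertex. A competing graph $H$ need not.

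By a *component* we mean a strongly connected component of $G$. For a component $C$, let $U(C)$ be the set of vertices having a path to $C$. These are the variables of the minimal upper set of $C$ in [4]. A graph on $V$ has a *direct link* from $D$ to a different component $C$ if it has an edge from a vertex of $D$ to a vertex of $C$.

**Definition 2.2.** A matrix $B$ is *triangular* if $B_{il}=0$ whenever $G$ has no path from $l$ to $i$. A diffeomorphism is triangular if its derivative is triangular everywhere.

Triangular matrices form an algebra. An invertible one has a triangular inverse, and its diagonal block on each component is invertible. Hence triangular diffeomorphisms form a group, which contains $\mathcal D_G$. Each of them induces a diffeomorphism of every factor $\mathbb T^{U(C)}$.

**2.2. What the reconstructions record.** Let $f$ be a triangular $C^r$ diffeomorphism. For each component choose a scalar or vector $C^r$ observation function $\varphi_C$ on $\mathbb T^{U(C)}$. Call the family *reconstructing* if, for some $k$, every delay map
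$$\Phi_C=(\varphi_C,\varphi_C\circ f,\dots,\varphi_C\circ f^k)$$
is an embedding of $\mathbb T^{U(C)}$. The *record* of $(f,\varphi)$ is the set of all multivariate time series $(\varphi_C(f^tx))_{C,\,t\ge0}$ with $x\in\mathbb T^n$.

**Proposition 2.3.** *Let $f,g$ be triangular $C^r$ diffeomorphisms, and let $\varphi$ be reconstructing for $f$. Then $g$ has a reconstructing family with the same record if and only if $g=hfh^{-1}$ for a triangular $C^r$ diffeomorphism $h$.*

*Proof.* Given $h$, use the functions $\varphi_C\circ h^{-1}$. Conversely, let $\Psi_C$ be the delay maps for $g$, with a common $k$. Then $\Phi=(\Phi_C)$ and $\Psi=(\Psi_C)$ embed $\mathbb T^n$ with the same image. Put $h=\Psi^{-1}\Phi$. The point $h(x)$ is the unique point with the same time series as $x$, so $hf=gh$. Its $U(C)$ coordinates are $\Psi_C^{-1}\Phi_C(x_{U(C)})$, so $h$ is triangular. ∎

For example, consider the chain $(x,y,z)\mapsto(a(x),b(x,y),c(y,z))$. Replacing $y$ by $y+u(x)$ usually creates an edge $x\to z$. Two things follow. The most one can ask of a record is the *smallest* set of links consistent with it. Also, some networks have removable links, so a genericity assumption is necessary.

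## 3. Recovery of direct links

**3.1. The lower bound.**

**Theorem 3.1.** *Let $G$ have a self-loop at every vertex, and let $2\le r<\infty$. There is a residual set $\mathcal G\subset\mathcal D_G$ with the following property. Let $f\in\mathcal G$, let $h$ be a $C^r$ diffeomorphism of $\mathbb T^n$, and let $H$ be the interaction graph of $hfh^{-1}$. Then:*

(a) $\max_j|I_H(j)|\ge\max_i|I_G(i)|$.

(b) *If $h$ is triangular, then for every vertex $i$ there is a vertex $j$ in the same component such that*
$$|I_H(j)\cap D|\ge|I_G(i)\cap D|\quad\text{for every component }D.\tag{1}$$

*For each $R$, there is an open and dense set of $f$ for which* (a) *and* (b) *hold for all $h$ of size at most $R$.*

No genericity is required of the competing network $hfh^{-1}$.

**Corollary 3.2.** *Let $f\in\mathcal G$ be observed through a reconstructing family. Every triangular $C^r$ diffeomorphism of $\mathbb T^n$ that gives the same record through a reconstructing family has all the direct links of $G$. If the only cycles of $G$ are self-loops, its interaction graph contains $G$.*

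*Proof.* Apply Proposition 2.3 and then (1). In the last case the components are single vertices. ∎

**3.2. Amplitudes of fast oscillations.** Fix $p\in\mathbb T^n$ and a function $\chi\in C_c^\infty(\mathbb R^n)$ with $\chi\ge0$ and $\int\chi=1$. Let $K\to\infty$ and put $\rho=K^{-2/3}$, so that
$$K\rho\to\infty,\qquad K\rho^2\to0.$$
For a uniformly bounded sequence $a=(a_K)$ of continuous tensor fields and a covector $\xi\ne0$, set
$$\langle a\rangle_\xi=\lim_K\int a_K(p+\rho w)\,\chi(w)\,e^{-\mathrm iK\rho\,\xi w}\,dw.$$
We need only finitely many limits of bounded sequences, and we pass to a subsequence along which all of them exist. Call a sequence $u=(u_K)$ of maps between tori *tame* if $\|u_K\|_r$ is bounded.

Part (i) of the next lemma is a form of the rank-one structure of oscillating derivatives, familiar from compensated compactness [15].

**Lemma 3.3.**

(i) *For every tame $u$ on $\mathbb T^n$ there is a complex vector $[u]_\xi$ such that $\langle D^ru\rangle_\xi=[u]_\xi\otimes\xi^{\otimes r}$.*

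(ii) *Let $F,u$ be tame and composable. Put $A=\lim DF_K(u_K(p))$ and $B=\lim Du_K(p)$. For every vector $z$ with $\xi z=1$,*
$$[F\circ u]_\xi=A[u]_\xi+\langle(D^rF)\circ u\rangle_\xi(Bz,\dots,Bz).\tag{2}$$

(iii) *For finitely many distinct nonzero covectors $\xi_s$,*
$$\sum_s|\langle a\rangle_{\xi_s}|^2\le\sup_{K,x}|a_K(x)|^2.$$

*Proof.* (i) Let $a_K$ be a scalar partial derivative of $u_K$ of order $r-1$. The functions
$$b_K(w)=\frac{a_K(p+\rho w)-a_K(p)}{\rho}$$
are bounded in $C^1$ on the support of $\chi$. If $\xi z=0$, then
$$\int(\partial_za_K)(p+\rho w)\,\chi\,e^{-\mathrm iK\rho\xi w}\,dw=-\int b_K\,(\partial_z\chi)\,e^{-\mathrm iK\rho\xi w}\,dw.$$
A second integration by parts, in a direction outside $\ker\xi$, bounds this by $O(1/(K\rho))$. Thus the symmetric multilinear map $\langle D^ru\rangle_\xi$ vanishes whenever one argument lies in $\ker\xi$. This gives (i).

(ii) By the chain rule,
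$$D^r(F\circ u)=DF(u)\,D^ru+D^rF(u)(Du,\dots,Du)+Q,$$
where $Q$ is a polynomial in derivatives of orders $1,\dots,r-1$. Since $r\ge2$, the sequences $DF(u)$, $Du$, and $Q$ are uniformly Lipschitz. Freezing them at $p$ changes the integrals by $O(\rho)$. The frozen $Q$ contributes zero because $K\rho\to\infty$. Now evaluate at $(z,\dots,z)$.

(iii) The exponentials are asymptotically orthonormal in $L^2(\chi\,dw)$, so this is Bessel's inequality in the limit. ∎

If $\xi$ is not in the row space of $B$, we may choose $z\in\ker B$, and the last term of (2) vanishes. An equation therefore creates no oscillation in a direction that its inputs do not span.

**3.3. Alignment of inputs.** Fix a vertex $i$. For $f\in\mathcal D_G$, $p\in\mathbb T^n$, and $s,t\in\mathbb Z$, put
$$p_t=f^t(p),\qquad B_t=Df^t(p),\qquad\eta_s=e_i^{\mathsf T}B_s,\qquad|\xi|_t=|\xi B_t^{-1}|.$$
Thus $\eta_s$ is the differential of the $i$th variable at time $s$, and $|\xi|_t$ is the length of $\xi$ after transport to time $t$. The following lemma is proved in Appendix A.

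**Lemma 3.4.** *For a dense set of $f\in\mathcal D_G$ the following holds. Given $L$, there are $p$ and integers $a<b$ such that the $i$th coordinates of $p_a,\dots,p_b$ are distinct and*
$$\sum_{a<s\le b}\mu_s^{2r-2}>L,\qquad\text{where }\mu_s=\min(|\eta_s|_a,|\eta_s|_b).\tag{3}$$

**Proposition 3.5.** *Let $H$ be a graph on $V$, and let $\mathcal H$ be a set of $C^r$ diffeomorphisms of size at most $R$. Suppose that*
$$\mathcal B=\{f\in\mathcal D_G:\ hfh^{-1}\in\mathcal D_H\text{ for some }h\in\mathcal H\}$$
*is dense in a nonempty open set $O$. Then there are $f\in\mathcal D_G$, a $C^1$ limit $h$ of elements of $\mathcal H$, a point $q$, an integer $t$, and a vertex $j$ such that*
$$\operatorname{span}\{dx_l:l\in I_G(i)\}\subset\operatorname{span}\{d(h_l\circ f^t)(q):l\in I_H(j)\}.\tag{4}$$

*Proof.* Suppose that (4) never holds. Write $I=I_G(i)$, and let $E$ be the left side of (4).

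*Step 1: Choice of frequencies.* Take $f\in O$ as in Lemma 3.4 and put $\Lambda=1+\sup|Df|$. Choose $c>0$ so that $O$ contains the $C^r$ ball of radius $2c\Lambda^r$ about $f$ in $\mathcal D_G$. Apply the lemma with
$$L=4^{r+2}R^4/c^2,$$
and fix an integer $M>n^2(b-a)^2$.

For $a<s\le b$ we have $\eta_s=df_i(p_{s-1})B_{s-1}$, and $df_i(p_{s-1})\in E$. Choose $\zeta_{s,1},\dots,\zeta_{s,M}\in E$ close to $df_i(p_{s-1})$, and put $\xi_{s,m}=\zeta_{s,m}B_{s-1}$. A generic, sufficiently close choice has these properties:

- For each $s$, any $\dim E$ of the $\zeta_{s,m}$ are linearly independent.
- $\xi_{s,m}\ne\pm\xi_{s',m}$ when $s\ne s'$.
- $|\zeta_{s,m}|\le\Lambda$, and $|\xi_{s,m}|_t\ge\frac12|\eta_s|_t$ for $t=a,b$.

We need $M$ separate choices because the competing network will be allowed to depend on our perturbation.

*Step 2: The perturbation.* Choose $w_1,\dots,w_M\in\mathbb R^n$ so that, for each $a\le t<b$, the projections $(B_tw_m)_I$ are distinct. Choose $\beta_{t,m}\in C_c^\infty(\mathbb R^I,[0,1])$ equal to $1$ near $(B_tw_m)_I$, with disjoint supports for fixed $t$. Define
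$$f_K^0(x)=f(x)+cK^{-r}e_i\sum_{t=a}^{b-1}\sum_{m=1}^M\beta_{t,m}\!\left(\frac{(x-p_t)_I}{\rho}\right)\cos\big(K\zeta_{t+1,m}(x-p_t)\big).$$
Each summand is a function of $x_I$ supported in a small chart. For large $K$ the supports are disjoint, since $i\in I$ and the $(p_t)_i$ are distinct. The derivatives of the perturbation of order less than $r$ tend to zero. Its $r$th derivative is bounded by $c\Lambda^r+o(1)$. Hence $f_K^0\in O$ for large $K$.

Choose $f_K\in\mathcal B$ within $K^{-2}$ of $f_K^0$ in $C^r$. Choose $h_K\in\mathcal H$ with $g_K=h_Kf_Kh_K^{-1}\in\mathcal D_H$. The sequences $h_K$, $g_K$, and $f_K^t$ for fixed $t\in\mathbb Z$ are tame. Along a subsequence, $h_K$ converges in $C^1$ to a diffeomorphism $h$.

*Step 3: Frequencies that the competitor misses.* Put
$$E'_{j,t}=\operatorname{span}\{d(h_l\circ f^t)(p):l\in I_H(j)\},\qquad a\le t<b.$$
No $E'_{j,t}$ contains $EB_{s-1}$, since that would give (4) at $q=p_{s-1}$ with exponent $t-s+1$. So for each triple $(j,t,s)$, fewer than $n$ values of $m$ satisfy $\xi_{s,m}\in E'_{j,t}$. By the choice of $M$, there is an $m$ such that
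$$\xi_{s,m}\notin E'_{j,t}\quad\text{for all }j,t,s.\tag{5}$$
Fix this $m$ and drop it from $\xi_{s,m}$ and $\zeta_{s,m}$. Choose the window $\chi$ of section 3.2 with support so close to $w_m$ that $(B_t\operatorname{supp}\chi)_I$ lies in the interior of $\{\beta_{t,m}=1\}$ for every $t$.

*Step 4: Two recursions.* Fix $s$ and define
$$v_t=[f_K^t]_{\xi_s},\qquad u_t=[h_K\circ f_K^t]_{\xi_s}.$$
We have $f_K\to f$ in $C^1$ and $f_K-f=O(K^{-2})$ uniformly. Hence, for $w\in\operatorname{supp}\chi$,
$$f_K^t(p+\rho w)=p_t+\rho B_tw+O(\rho^2).$$
Since $K\rho^2\to0$, the value of $D^rf_K$ at this point is
$$D^rf(p_t)+c\,\cos^{(r)}(K\rho\,\xi_{t+1}w)\;e_i\otimes\zeta_{t+1}^{\otimes r}+o(1).$$
Its amplitude at $\xi_s$ vanishes unless $t+1=s$. Formula (2) therefore gives
$$v_{t+1}=Df(p_t)v_t+\delta_{s,t+1}\,\sigma e_i,\qquad\sigma=\mathrm i^rc/2.\tag{6}$$

Next apply (2) to the identity
$$(h_K\circ f_K^{t+1})_j=g_{K,j}\big((h_K\circ f_K^t)_{I_H(j)}\big).$$
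By (5), there is a vector $z$ annihilated by $E'_{j,t}$ with $\xi_sz=1$. For this $z$ the last term of (2) vanishes. Doing this for each $j$, and using $g_K=h_Kf_Kh_K^{-1}$, we obtain
$$u_{t+1}=Dh(p_{t+1})\,Df(p_t)\,Dh(p_t)^{-1}u_t.\tag{7}$$

*Step 5: The ends of the segment.* Put $y_t=Dh(p_t)^{-1}u_t-v_t$. By (6) and (7),
$$B_a^{-1}y_a-B_b^{-1}y_b=\sigma B_s^{-1}e_i.$$
Applying $\eta_s=e_i^{\mathsf T}B_s$ yields
$$c/2\le|\eta_s|_a|y_a|+|\eta_s|_b|y_b|.\tag{8}$$

Now apply (2) with $F=h_K$ and $u=f_K^t$. Among the vectors $z$ with $\xi_sz=1$, the least value of $|B_tz|$ is $1/|\xi_s|_t$. Therefore
$$|y_t|\le R\,\alpha_{t,s}\,|\xi_s|_t^{-r},\qquad\text{where }\alpha_{t,s}=\big|\langle(D^rh_K)\circ f_K^t\rangle_{\xi_s}\big|.$$
Combining this with (8) and Step 1 gives
$$\mu_s^{r-1}\le2^{r+1}Rc^{-1}(\alpha_{a,s}+\alpha_{b,s}).$$
By Lemma 3.3(iii), $\sum_s\alpha_{t,s}^2\le R^2$ for $t=a,b$. Squaring and summing over $s$ gives $\sum_s\mu_s^{2r-2}\le4^{r+2}R^4/c^2=L$, which contradicts (3). ∎

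**3.4. Proof of Theorem 3.1.** There are finitely many graphs and vertices. It suffices to fix $H$, $i$, and $R$ and show that the corresponding exceptional set is nowhere dense. Intersecting over integers $R$ then gives $\mathcal G$.

(a) If $|I_H(j)|<|I_G(i)|$ for all $j$, then (4) is impossible by dimension. Apply Proposition 3.5 with $\mathcal H$ the set of all diffeomorphisms of size at most $R$.

(b) Let $C$ be the component of $i$. The maps $f$, $h$, and $hfh^{-1}$ are triangular, so they descend to $\mathbb T^{U(C)}$. Passing to this factor does not increase the size of $h$. The restriction $\mathcal D_G\to\mathcal D_{G|U(C)}$ is continuous and open, so preimages of nowhere dense sets are nowhere dense. We may therefore assume $V=U(C)$. We may also assume that $H$ lies in the transitive closure of $G$.

Let $\mathcal H$ consist of the triangular diffeomorphisms of size at most $R$. We show that if $\mathcal B$ is somewhere dense, then $H$ satisfies (1) for some $j\in C$.

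Proposition 3.5 gives (4), and $W=D(h\circ f^t)(q)$ is invertible and triangular. Inclusion (4) says that the rows of $W^{-1}$ indexed by $I_G(i)$ are supported in the columns $I_H(j)$. The diagonal block of $W^{-1}$ on a component $D$ is invertible. Its rows indexed by $I_G(i)\cap D$ are therefore independent, and they are supported in $I_H(j)\cap D$. This proves (1).

Finally, $i\in I_G(i)\cap C$, so $j$ has an input from $C$. Since $j$ also has a path to $C$, it belongs to $C$. ∎

## 4. A lower bound for flows

A conjugacy of flows that preserves time also preserves periods, even if it is only a homeomorphism. We use periods to obtain a lower bound that allows arbitrarily many hidden variables.

Let $m$ be even, and let $A$ be the automorphism of $\mathbb T^m$ given by $m/2$ diagonal copies of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. For a positive function $\tau$, let $S_\tau$ be the suspension flow with return map $A$ and return time $\tau$.

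In this section $r$ is a positive integer or $\omega$. For return times, $C^\omega(\mathbb T^m)$ denotes the Banach space of real functions with a bounded holomorphic extension to $\max_l|\operatorname{Im}y_l|<1$. For vector fields, $C^\omega$ means real analytic.

**Theorem 4.1.** *For a residual set of positive $\tau\in C^r(\mathbb T^m)$, the following holds for every $N$. If a $C^r$ system $\dot x=X(x)$ on $\mathbb R^N$ has a compact hyperbolic set conjugate to $S_\tau$ by a time-preserving homeomorphism, then some $X_j$ depends on at least $m$ variables.*

*Remark.* With no restriction on the inputs, every $S_\tau$ occurs as a hyperbolic attractor. It is conjugate to a $C^r$ Anosov flow on the mapping torus, which can be embedded and extended with strong normal contraction; for $r=\omega$, use [3, 5]. For $m\ge4$ and generic $\tau$, the theorem excludes every hyperbolic $C^r$ model on a ring, $\dot x_j=X_j(x_{j-1},x_j)$. Yet a ring has the same transitive closure as the complete graph.

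*Proof.* Let $\|\tau\|_*$ be the supremum, over periodic orbits of $A$, of the absolute value of the mean of $\tau$ on the orbit. This is a continuous seminorm.

*Step 1: A countable decomposition.* Fix $N$, a graph with at most $m-1$ inputs per vertex, and an integer $R$. Put $Q=[-R,R]^N$. Consider vector fields $X$ with this graph and with $C^r(Q)$ norm at most $R$. For $r=\omega$, require instead a holomorphic extension bounded by $R$ on the complex $1/R$-neighborhood of $Q$.

Let $\mathcal R$ be the set of triples $(X,h,\tau)$ for which $S_\tau$ is conjugate to a hyperbolic set of such an $X$ in the interior of $Q$. Here $h:\mathbb T^m\to Q$ is the restriction of the conjugacy to the base. Give $\mathcal R$ the $C^1\times C^0\times C^0$ topology, which is separable and metrizable. Countably many sets $\mathcal R$ account for all exceptional $\tau$.

*Step 2: Periods are locally Lipschitz in the vector field.* We claim that every $(X_0,h_0,\tau_0)\in\mathcal R$ has a neighborhood $\mathcal N$ in which any two triples satisfy
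$$\|\tau-\tau'\|_*\le C\|X-X'\|_{C^0(Q)}.\tag{9}$$

At $h_0(y)$ take a small disc $N_y$ in the affine hyperplane parallel to $E^s\oplus E^u$. For $X$ near $X_0$, let $P_y^X$ be the transition from $N_y$ to the corresponding hyperplane at $h_0(Ay)$. Its flight time $t_y^X$ is near $\tau_0(y)$. Let $L_y$ be the derivative of $P_y^{X_0}$ at $h_0(y)$.

By shrinking the discs and $\mathcal N$, we make the Lipschitz constant of $P_y^X-L_y$ smaller than any prescribed $\epsilon$, uniformly in $y$. The flight times are uniformly Lipschitz in the initial point. By Gronwall's inequality and transversality, both $P_y^X$ and $t_y^X$ are uniformly Lipschitz in $X$ for the $C^0$ norm.

For a triple in $\mathcal N$, flow $h(y)$ for a small time $s(y)$ to a point $x(y)\in N_y$. Then
$$P_y^X(x(y))=x(Ay),\qquad t_y^X(x(y))=\tau(y)+s(Ay)-s(y).$$
Take two triples and a periodic orbit $(y_k)$, and put $d_k=x(y_k)-x'(y_k)$. Then
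$$|d_{k+1}-L_{y_k}d_k|\le\epsilon|d_k|+C\|X-X'\|_{C^0}.$$
Summing stable parts forward and unstable parts backward gives
$$\sup_k|d_k|\le C_0\sup_k|d_{k+1}-L_{y_k}d_k|,$$
where $C_0$ depends only on the base triple. For $\epsilon<1/(2C_0)$, it follows that $d_k=O(\|X-X'\|_{C^0})$ uniformly. The differences of flight times obey the same bound. The terms involving $s$ cancel around the orbit, which proves (9).

*Step 3: The upper count.* Countably many neighborhoods $\mathcal N$ cover $\mathcal R$. Let $\mathcal T$ be the closure of the set of return times occurring in one of them. It remains to show that $\mathcal T$ has empty interior.

We use the following estimates from [8]. A bounded set of $C^r$ functions on a $k$-dimensional cube can be covered by $\exp O(\delta^{-k/r})$ sets of uniform diameter $\delta$. For functions with bounded holomorphic extensions to a fixed neighborhood, the bound is $\exp O(|\log\delta|^{k+1})$. By (9), a subset of $\mathcal T$ that is $\delta$-separated for $\|\cdot\|_*$ therefore has at most
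$$\exp O(\delta^{-(m-1)/r})\qquad\text{or}\qquad\exp O(|\log\delta|^m)\tag{10}$$
elements, respectively.

*Step 4: The lower count.* Let $q$ be the $k$th Fibonacci number, and let $F=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Modulo $q$, the matrix $F^k$ is scalar with determinant $\pm1$, so $F^{4k}$ is the identity. Since the blocks of $A$ equal $F^2$, the grid $(q^{-1}\mathbb Z/\mathbb Z)^m$ splits into at least $q^m/(2k)$ orbits of $A$. Here $k=O(\log q)$.

Suppose $\mathcal T$ contains a ball. For finite $r$, select any set of these orbits. Add to the center of the ball a bump of radius $1/(3q)$ and height $cq^{-r}$ at every selected point. For a small $c$ independent of $q$, this gives at least $2^{q^m/(2k)}$ elements of the ball, separated by $cq^{-r}$. But (10) allows only $\exp O(q^{m-1})$.

For $r=\omega$, assign to each orbit one of the values $0,2^{-q},\dots,1-2^{-q}$. Interpolate by a real trigonometric polynomial of degree at most $q$ in each variable, using the discrete Fourier transform. Its norm is at most $e^{C_1q}$. Multiply it by $ce^{-C_1q}$ and add it to the center of the ball. This gives at least $2^{q^{m+1}/(2k)}$ elements, separated by $ce^{-C_1q}2^{-q}$. But (10) allows only $\exp O(q^m)$.

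In both cases we have a contradiction for large $q$. ∎

## 5. Examples

We return to diffeomorphisms and show that three natural extensions of Corollary 3.2 are false.

**5.1. One hidden variable.** Take any network $(x,y,z)\mapsto(a(x),b(x,y),c(x,y,z))$. For $0<\epsilon<1/(6\pi)$, consider
$$\begin{aligned}x'&=a(x),\\ w'&=a(x)+\epsilon(2+\cos2\pi y)\sin2\pi(w-x),\\ y'&=b(x,y)+\sin2\pi(w-x),\\ z'&=c(w,y,z).\end{aligned}$$
The torus $w=x$ is invariant and attracting, and it carries the original dynamics and filtration. The components are $\{x\}$, $\{y,w\}$, and $\{z\}$, with no direct link from the first to the last. One spare dimension in the mediator is enough to conceal this link.

**5.2. Homeomorphic reconstructions.** Suppose every component has two vertices. Let $A$ act on each component by $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. By structural stability [7], every triangular $f$ that is $C^1$ close to $A$ satisfies $hf=Ah$ for a homeomorphism $h$ close to the identity.

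The factor of $f$ on $U=U(C)$ has such a conjugacy $h_U$ as well. Let $\pi_U$ be the projection. The maps $\pi_Uh$ and $h_U\pi_U$ are nearby semiconjugacies from $f$ to the expansive map $A_U$, so they are equal. Thus all networks near $A$ have topologically conjugate filtrations, whatever their direct links. On this open set the assertion of [4] is correct for tests based on homeomorphisms, while Corollary 3.2 shows that the smooth structure generically retains the links.

**5.3. Edges inside a component.** Let $G$ be complete, and let $f$ be $C^1$ close to the cyclic shift $(x_1,\dots,x_n)\mapsto(x_2,\dots,x_n,x_1)$. The map
$$h=(x_1,\,x_1\circ f,\dots,x_1\circ f^{n-1})$$
is $C^1$ close to the identity, so it is a $C^r$ diffeomorphism. It conjugates $f$ to a map $y\mapsto(y_2,\dots,y_n,F(y))$. This map has at most $2n-1$ edges, although a generic $f$ has $n^2$. Hence the assignment $i\mapsto j$ in Theorem 3.1(b) cannot in general be made injective.

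## 6. Discussion

The transitive closure is what the comparison of reconstructions in [4] returns, but it does not exhaust the information in them. For generic finitely differentiable networks on the torus with self-loops, the smooth conjugacy class of the filtration also fixes the smallest set of direct links. Section 5 shows that this information can be lost by passing to homeomorphisms or by admitting spare dimensions. The second caveat is relevant whenever the data lie on an attractor of lower dimension than the phase space.

Our theorems concern exact data and genericity in the sense of Baire, and they do not supply an estimator. The proof of Theorem 3.1 uses the highest available derivative. Under a fixed bound on the size of the coordinate change, its conclusion holds on a $C^r$ open and dense set, which contains a dense set of analytic networks. We have not proved it for generic $C^\infty$ or analytic networks without such a bound. We also leave open the recovery of direct links for flows, where Theorem 4.1 bounds only the number of inputs.

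## Appendix A. Proof of Lemma 3.4

The quantities in the lemma involve only the vertices having a path to $i$. We may therefore assume that every vertex has such a path. Write $\theta_s=x_i\circ f^s$, so that $\eta_s=d\theta_s(p)$.

*Step 1: General position.* We first find a dense set of $f$ such that, for almost every $p$,

(A) the values $\theta_s(p)$, $s\in\mathbb Z$, are distinct, and any $n$ of the covectors $d\theta_s(p)$ are independent.

The argument is in the spirit of structural controllability [11]. Choose a spanning tree of $G$ directed toward $i$. Let $Z$ be the matrix with distinct diagonal entries $\lambda_l>1$, with $Z_{l'l}=1$ for each tree edge $l\to l'$, and with zeros elsewhere.

The eigenvector of $Z$ for $\lambda_l$ is supported on the path from $l$ to $i$, and all its entries on that path are nonzero. In a suitably scaled eigenbasis, $e_i^{\mathsf T}Z^s$ is therefore $(\lambda_1^s,\dots,\lambda_n^s)$. Any $n$ of these rows are independent, because generalized Vandermonde matrices with distinct positive nodes are nonsingular.

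Analytic networks are dense in $\mathcal D_G$ by Fourier approximation. Given an analytic $f_0$, choose a trigonometric polynomial $P$, with $P_l$ depending only on $I_G(l)$, so that $f_0+P$ fixes $0$ and has derivative $Z$ there. This is possible because $G$ has all self-loops. For the maps $f_0+\epsilon P$, which need not be invertible, consider
$$\det\big(d\theta_{s_1}(0),\dots,d\theta_{s_n}(0)\big)\quad(0\le s_1<\dots<s_n),\qquad\partial_i\theta_s(0)-1\quad(s\ge1).$$
These are analytic in $\epsilon\in\mathbb R$ and nonzero at $\epsilon=1$. So they are all nonzero outside a countable set of $\epsilon$.

Choose a small $\epsilon$ outside this set, and put $f=f_0+\epsilon P\in\mathcal D_G$. Nonzero analytic functions vanish only on null sets, and the iterates of $f$ preserve null sets. This gives (A).

*Step 2: Reduction to Jacobians.* For each $n$-element set $S\subset\{1,\dots,2n-1\}$, form the matrix with rows $d\theta_s(q)$, $s\in S$. Let $\kappa(q)$ be the smallest singular value among all these matrices. The function $\kappa$ is continuous and positive almost everywhere.

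For any matrix $B$, each such set $S$ contains an $s$ with
$$|d\theta_s(q)B|\ge n^{-1/2}\kappa(q)|\det B|^{1/n}.$$
Thus at most $n-1$ of the $2n-1$ indices fail this inequality. Given two matrices, some index satisfies it for both.

Put $\Delta_t=|\det B_t|$ and $\gamma_t=\kappa(p_t)^n\Delta_t$. Apply the last observation at $q=p_t$ to the matrices $B_tB_a^{-1}$ and $B_tB_b^{-1}$. For each $a\le t\le b-2n$, we obtain an $s$ with $t<s<t+2n$ and
$$\mu_s\ge n^{-1/2}\left(\frac{\gamma_t}{\max(\Delta_a,\Delta_b)}\right)^{1/n}.$$
Each $s$ is used fewer than $2n$ times. It therefore suffices to show that, for almost every $p$, the sums
$$\sum_{t=a}^{b-2n}\left(\frac{\gamma_t}{\max(\Delta_a,\Delta_b)}\right)^{(2r-2)/n}\tag{11}$$
are unbounded as $a$ and $b$ vary.

*Step 3: Finiteness of volume.* We use a version of the Hopf decomposition [1]. Since $\int\Delta_t\,dp=1$, Fatou's lemma shows that for almost every $p$ the lower limits of $\Delta_t$ as $t\to\pm\infty$ are finite. Take such a $p$, and suppose $\gamma_t$ does not tend to zero as $|t|\to\infty$. Letting $a\to-\infty$ and $b\to\infty$ with $\Delta_a$ and $\Delta_b$ bounded makes (11) diverge.

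It remains to consider the set $Y$ of points for which every $\gamma_t$ is positive and $\gamma_t\to0$. It is invariant, because $\gamma_t(f(p))=\gamma_{t+1}(p)/\Delta_1(p)$. Let $W$ be the Borel set of $p\in Y$ for which $t=0$ is the first index maximizing $\gamma_t$. The sets $f^t(W)$ partition $Y$, so
$$\int_W\sum_{t\in\mathbb Z}\Delta_t\,dp=\operatorname{vol}(Y)\le1.$$
Hence $\Delta_t\to0$ as $|t|\to\infty$ almost everywhere on $W$, and therefore almost everywhere on $Y$. At these points the single term $t=0$ in (11) is unbounded. ∎
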